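\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\cB}{\overline{\mathcal{B}}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator*{\argm}{argmin}

\title{\bf An Elementary Proof of the Contraction Estimate\\ for Parametric Multi-Convex Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

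\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the contraction theorem of Hours and Jones for a real-time augmented Lagrangian scheme with truncated alternating minimisation. Strong regularity of the KKT system is shown to control both the dual update and the primal loop. Neither the Kurdyka--\L ojasiewicz theory nor an auxiliary generalised equation is needed, and the truncation error decays geometrically rather than polynomially. The tracked point is taken to be a local minimiser, and the estimate is proven to fail at every other strongly regular KKT point.
\end{abstract}

\section{Introduction}
A real-time nonlinear model predictive controller spends a fixed amount of computation on each member of a sequence of nonlinear programs, starting from its previous output \cite{diehl2005,zav2010}. The basic question is whether the resulting error stays bounded. Hours and Jones \cite{hj2014} studied a scheme for multi-convex programs which performs $M$ sweeps of proximal alternating minimisation on an augmented Lagrangian with penalty $\rho$, followed by one dual update. Their main result, Theorem~1 of \cite{hj2014}, bounds the new error by $\beta_w$ times the old error plus $\beta_s$ times the change of parameter. Both coefficients can be made small by increasing first $\rho$ and then $M$.

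The proof in \cite{hj2014} has two separate parts. The dual update is treated by an auxiliary generalised equation, whose strong regularity is drawn from \cite{robin1980,bert1982}. The primal loop is treated by the Kurdyka--\L ojasiewicz (KL) inequality for semi-algebraic functions \cite{bolte2007}, the convergence theorem of \cite{att2010} and the rate estimate of \cite{att2009}. The sequel \cite{hj2016}, on a proximal gradient variant, also rests on the KL theory. We know of no other proof.

The idea of the present proof is that each primal iterate, paired with the multiplier that the dual update would assign to it, solves the \emph{original} KKT system with a small residual. Strong regularity turns this into two error bounds. One gives the terms of order $1/\rho$ in the estimate, and the other forces the primal loop to converge linearly. Beyond calculus and elementary convexity, only Banach's fixed point theorem and the Fritz John rule are invoked. The argument also removes two unproven steps of \cite{hj2014}: that the limit of the primal loop lies in the ball where the auxiliary equation is uniquely solvable (Lemmas~10 and~11 there), and that the warm start is bounded away from this limit (Lemma~4 there).

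The ingredients have well-known sources. Lemma~\ref{lem:rob} is a case of Robinson's theorem \cite{robin1980}, with his proof. Deriving the factor $1/\rho$ from a KKT error bound follows \cite{fern2012,kanz2018}, where the accuracy of the inner solve is a hypothesis. Lemma~\ref{lem:loc} adapts the classical penalty argument \cite{bert1982}. Parts (a) and (b) of Lemma~\ref{lem:sweep} are standard \cite{att2010,xu2013}, and the passage from an error bound to a linear rate is due to Luo and Tseng \cite{luo1993}, see also \cite{li2018}. Working at a frozen parameter and finishing with the triangle inequality is the approach of \cite{zan2019}. Linear rates for the related ADMM with multi-affine constraints are obtained in \cite{chao2026}, for strongly convex costs and small non-linear terms. Our contribution is to combine the ideas above into a complete proof for a fixed number of sweeps and arbitrary compact convex blocks.

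Sections~\ref{sec:back} and~\ref{sec:prob} fix the notation and recall the scheme. Two preliminary lemmas are proven in Section~\ref{sec:tools}, and the theorem in Section~\ref{sec:con}. Section~\ref{sec:scope} shows that local minimality is necessary, and that the admissible distance of the warm start has to depend on $\rho$.

\section{Background definitions}
\label{sec:back}
Norms are Euclidean. Open and closed balls are written $\Bcal(x,r)$ and $\cB(x,r)$. For a closed convex set $\Omega$, the normal cone at $x\in\Omega$ is
\[
\Ncal_\Omega(x):=\{n \mid n^\top(y-x)\le0\ \text{ for all } y\in\Omega\},
\]
and $\Ncal_\Omega(x):=\emptyset$ for $x\notin\Omega$. The mapping $\Ncal_\Omega$ is monotone and has a closed graph. A point $x$ is \emph{critical} for a smooth function $\Phi$ on $\Omega$ if $0\in\nabla\Phi(x)+\Ncal_\Omega(x)$. Local minimisers are critical.

\begin{definition}[Strong regularity, \cite{robin1980}]
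\label{def:sr}
A solution $x^\circ$ of $0\in F(x)+\Ncal_\Omega(x)$ is \emph{strongly regular} if there are $\eta_0,\kappa,\lambda>0$ such that, for each $u\in\Bcal(0,\eta_0)$, the inclusion
\[
u\in F(x^\circ)+\nabla F(x^\circ)(x-x^\circ)+\Ncal_\Omega(x)
\]
has exactly one solution $x=\Lambda(u)$ in $\Bcal(x^\circ,\kappa)$, and $\Lambda$ is $\lambda$-Lipschitz.
\end{definition}

The \emph{Fritz John rule} \cite[Theorem~6.1.1]{clarke1983} reads as follows. If $f$ and $g$ are $C^1$ and $x$ is a local minimiser of $f$ on $\Omega\cap\{g=0\}$, then there is $(t,\nu)$ with
\begin{equation}
\label{eq:fj}
0\in t\nabla f(x)+\nabla g(x)^\top\nu+\Ncal_\Omega(x),\qquad t\ge0,\qquad (t,\nu)\ne0.
\end{equation}

\section{Tracking solutions of multi-convex parametric programs}
\label{sec:prob}
\subsection{Problem formulation}
For a parameter $s\in\Scal\subset\Rset^p$, consider
\begin{equation}
\label{eq:nlp}
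\text{minimise } f(z)\quad\text{s.t.}\quad g(z,s)=0,\quad z=(z_1,\ldots,z_P)\in\Zcal:=\Zcal_1\times\cdots\times\Zcal_P,
\end{equation}
where $g$ takes values in $\Rset^m$. With $w=(z,\mu)$ and $\Ncal(w):=\Ncal_\Zcal(z)\times\{0\}$, the KKT system is
\begin{equation}
\label{eq:ge}
0\in F(w,s)+\Ncal(w),\qquad
F(w,s):=\begin{bmatrix}\nabla f(z)+\nabla_zg(z,s)^\top\mu\\ g(z,s)\end{bmatrix}.
\end{equation}

\begin{ass}[Structure]
\label{ass:str}
The sets $\Zcal_i$ are compact and convex. The function $f$ is $C^2$ and convex in each block, and $g(\cdot,s)$ is affine in each block.
\end{ass}

\begin{ass}[Dependence on the parameter]
\label{ass:lip}
For some $\lambda_F>0$, one has $\nm{F(w,s)-F(w,s')}\le\lambda_F\nm{s-s'}$ whenever $w\in\Zcal\times\Rset^m$ and $s,s'\in\Scal$.
\end{ass}

\begin{ass}[Tracked point]
\label{ass:reg}
At the parameter $s_k$, the point $w_k^\ast=(z_k^\ast,\mu_k^\ast)$ is a strongly regular solution of \eqref{eq:ge}, and $z_k^\ast$ is a local minimiser of \eqref{eq:nlp}.
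\end{ass}

\begin{rk}
This is the setting of \cite{hj2014} without its semi-algebraicity and KL assumptions. The points $z_k^\ast$ are described there both as critical points (Section~III-A) and as local optima (Section~III-B). We adopt the second reading, because the theorem is false under the first one, see Section~\ref{sec:scope}.
\end{rk}

As $\mu$ is unbounded in Assumption~\ref{ass:lip}, the Jacobian $\nabla_zg(z,s)$ at a point $z\in\Zcal$ cannot depend on $s$. We write it $\nabla g(z)$. Since $\Zcal$ is convex, it follows that
\begin{equation}
\label{eq:shift}
F(\cdot,s)-F(\cdot,s')\ \text{ is constant on }\Zcal\times\Rset^m,
\end{equation}
and that the functions $g(\cdot,s)$ have a common Lipschitz constant $\lambda_g$ on $\Zcal$.

\subsection{The truncated splitting scheme}
Fix weights $\alpha_1,\ldots,\alpha_P>0$. Given a penalty $\rho>0$, a multiplier $\bar\mu$ and a parameter $s\in\Scal$, put
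\begin{equation}
\label{eq:phi}
\Phi(z):=f(z)+\bar\mu^\top g(z,s)+\frac\rho2\nm{g(z,s)}^2,\qquad
\omega(z):=\big(z,\ \bar\mu+\rho g(z,s)\big).
\end{equation}
The augmented Lagrangian $\Phi$ is convex in each block, and $\omega$ is $(1+\rho\lambda_g)$-Lipschitz on $\Zcal$. A \emph{sweep} maps $z\in\Zcal$ to the point $z^+$ defined, for $i=1,\ldots,P$ in turn, by
\begin{equation}
\label{eq:sweep}
z_i^+:=\argm_{x\in\Zcal_i}\ \Phi(z_1^+,\ldots,z_{i-1}^+,x,z_{i+1},\ldots,z_P)+\frac{\alpha_i}2\nm{x-z_i}^2.
\end{equation}
We write $z^{(l)}$ for the result of $l$ sweeps from $z^{(0)}$. Algorithm~1 of \cite{hj2014} takes $\bar w_k=(\bar z_k,\bar\mu_k)\in\Zcal\times\Rset^m$ and returns
\begin{equation}
\label{eq:algo}
\bar w_{k+1}:=\omega(z^{(M)}),\qquad\text{where } z^{(0)}=\bar z_k,\quad \bar\mu=\bar\mu_k,\quad s=s_{k+1}.
\end{equation}

\section{Theoretical tools}
\label{sec:tools}
From now on, $s^\circ$ and $w^\circ=(z^\circ,\mu^\circ)$ form a fixed reference pair with the properties in Assumption~\ref{ass:reg}. For a single time instant, one may take $(s^\circ,w^\circ)=(s_k,w_k^\ast)$. All parameters are understood to lie in $\Scal$.

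\subsection{The perturbed KKT system}
\begin{lem}[Lipschitz solution map]
\label{lem:rob}
There are $\lambda_A,\varepsilon,\eta>0$ such that, for $\nm u<\eta$ and $\nm{s-s^\circ}<\eta$, the inclusion $u\in F(w,s)+\Ncal(w)$ has exactly one solution $W(u,s)$ in $\cB(w^\circ,\varepsilon)$, and
\begin{equation}
\label{eq:W}
\nm{W(u,s)-W(u',s')}\le\lambda_A\big(\nm{u-u'}+\lambda_F\nm{s-s'}\big).
\end{equation}
\end{lem}
\begin{proof}
Take $\eta_0,\kappa,\lambda,\Lambda$ from Definition~\ref{def:sr}, and let $R$ be the difference between $F(\cdot,s^\circ)$ and its linearisation at $w^\circ$. Choose $\varepsilon<\min\{\kappa,\lambda\eta_0\}$ such that $R$ is $1/(2\lambda)$-Lipschitz on $\cB(w^\circ,\varepsilon)$, and let $\eta:=\varepsilon/(2\lambda(1+\lambda_F))$. Let $h(s)$ be the constant value of $F(\cdot,s)-F(\cdot,s^\circ)$ in \eqref{eq:shift}. On this ball $\nm{u-h(s)-R(w)}\le\varepsilon/\lambda$, so the inclusion is equivalent to
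\[
w=\Lambda\big(u-h(s)-R(w)\big).
\]
The right-hand side maps the ball into itself and is $\frac12$-Lipschitz in $w$, so it has a unique fixed point. Subtracting two fixed point equations gives \eqref{eq:W} with $\lambda_A=2\lambda$.
\end{proof}

We write $w^\ast(s)=(z^\ast(s),\mu^\ast(s)):=W(0,s)$ and $\lambda_B:=2\lambda_A$. Note that $w^\circ=w^\ast(s^\circ)$ is an isolated solution of \eqref{eq:ge} at $s^\circ$.

\subsection{Estimates for one sweep}
\begin{lem}
\label{lem:sweep}
Let $\nabla\Phi$ be $\ell$-Lipschitz on $\Zcal$. There is $b>0$, depending only on $\ell$ and $\alpha_1,\ldots,\alpha_P$, such that for all $z\in\Zcal$:
\begin{itemize}
\item[(a)] $\nm{z^+-z}^2\le b\,(\Phi(z)-\Phi(z^+))$;
\item[(b)] $\nm v\le b\,\nm{z^+-z}$ for some $v\in\nabla\Phi(z^+)+\Ncal_\Zcal(z^+)$;
\item[(c)] $\nm{z^+-z}\le b\,\nm{z-\hat z}$ for every critical point $\hat z$ of $\Phi$ on $\Zcal$.
\end{itemize}
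\end{lem}
\begin{proof}
Let $y^i:=(z_1^+,\ldots,z_i^+,z_{i+1},\ldots,z_P)$, so that $y^0=z$ and $y^P=z^+$.

(a) Sum the inequalities $\Phi(y^i)+\frac{\alpha_i}2\nm{z_i^+-z_i}^2\le\Phi(y^{i-1})$.

(b) By optimality in \eqref{eq:sweep}, one can take $v_i:=\nabla_i\Phi(z^+)-\nabla_i\Phi(y^i)-\alpha_i(z_i^+-z_i)$, whose norm is at most $(\ell+\alpha_i)\nm{z^+-z}$.

(c) The objective $\varphi$ of \eqref{eq:sweep} is $\alpha_i$-strongly convex, so $\nabla\varphi+\Ncal_{\Zcal_i}$ is $\alpha_i$-strongly monotone. At $z_i^+$ this mapping contains $0$. At $\hat z_i$ it contains $\nabla\varphi(\hat z_i)-\nabla_i\Phi(\hat z)$, whose norm is at most $(\ell+\alpha_i)\nm{y^{i-1}-\hat z}$. Hence $\nm{z_i^+-\hat z_i}\le(1+\ell/\alpha_i)\nm{y^{i-1}-\hat z}$, and so $\nm{y^i-\hat z}\le(2+\ell/\alpha_i)\nm{y^{i-1}-\hat z}$. Chain these bounds and use $\nm{z^+-z}\le\nm{y^P-\hat z}+\nm{z-\hat z}$.
\end{proof}

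\section{Contraction analysis}
\label{sec:con}
\subsection{Two error bounds}
The analysis rests on the identity $F(\omega(z),s)=(\nabla\Phi(z),g(z,s))$. Let $\nm{s-s^\circ}<\eta$, and call a pair $(z,v)$ \emph{admissible} if
\[
v\in\nabla\Phi(z)+\Ncal_\Zcal(z),\qquad \nm{\omega(z)-w^\circ}\le\varepsilon,\qquad \nm{(v,g(z,s))}<\eta.
\]
For such a pair, the identity and Lemma~\ref{lem:rob} give
\begin{equation}
\label{eq:key}
\omega(z)=W\big((v,g(z,s)),s\big).
\end{equation}

\begin{lem}[Error bounds]
\label{lem:eb}
If $\rho\ge\lambda_B$ and the pairs $(z,v)$ and $(\hat z,0)$ are admissible, then
\begin{align}
\nm{z-\hat z}&\le\lambda_B\nm v,\label{eq:eb1}\\
\nm{\omega(\hat z)-w^\ast(s)}&\le\frac{\lambda_B}\rho\nm{\bar\mu-\mu^\ast(s)}.\label{eq:eb2}
\end{align}
\end{lem}
\begin{proof}
The vector $\rho g(z,s)$ is the dual part of $\omega(z)$ minus $\bar\mu$. Therefore \eqref{eq:W} and \eqref{eq:key} yield
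\begin{align*}
\nm{\omega(z)-\omega(\hat z)}&\le\lambda_A\nm v+\frac{\lambda_A}\rho\nm{\omega(z)-\omega(\hat z)},\\
\nm{\omega(\hat z)-w^\ast(s)}&\le\frac{\lambda_A}\rho\nm{\bar\mu-\mu^\ast(s)}+\frac{\lambda_A}\rho\nm{\omega(\hat z)-w^\ast(s)}.
\end{align*}
As $\lambda_A/\rho\le\frac12$, the last term of each line can be absorbed on the left.
\end{proof}

\subsection{Existence of a nearby minimiser}
The next lemma supplies the point $\hat z$. It is the only place where local minimality of $z^\circ$ is used.

\begin{lem}
\label{lem:loc}
There are $r>0$ and $0<\tau\le\min\{\eta,1/\lambda_B\}$ such that, whenever
\begin{equation}
\label{eq:small}
\max\big\{1/\rho,\ \nm{\bar\mu}/\rho,\ \nm{s-s^\circ}\big\}<\tau,
\end{equation}
some point $\hat z$ minimises $\Phi$ on $\Zcal\cap\Bcal(\hat z,r)$ and satisfies
\begin{equation}
\label{eq:margin}
\nm{\omega(\hat z)-w^\circ}<\varepsilon/2,\qquad\nm{g(\hat z,s)}<\eta/2.
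\end{equation}
In particular, $(\hat z,0)$ is admissible.
\end{lem}
\begin{proof}
\emph{Step 1. If $x_j\to z^\circ$ and $(x_j,t_j,\nu_j)$ satisfies \eqref{eq:fj} with $\Omega=\Zcal$, then $t_j>0$ for large $j$ and $\nu_j/t_j\to\mu^\circ$.}
Scale $(t_j,\nu_j)$ to unit length. Any cluster point $(t,\nu)$ satisfies \eqref{eq:fj} at $z^\circ$. Adding $a>0$ times this relation to the stationarity condition of $w^\circ$ shows that
\[
\Big(z^\circ,\ \frac{\mu^\circ+a\nu}{1+at}\Big)
\]
solves \eqref{eq:ge} at $s^\circ$. Since $w^\circ$ is isolated, taking $a$ small gives $\nu=t\mu^\circ$. So the only cluster point is the unit vector in the direction $(1,\mu^\circ)$, which proves the claim.

\emph{Step 2. The local minimiser $z^\circ$ is strict.}
Otherwise there are feasible points $x_j\to z^\circ$, $x_j\neq z^\circ$, with $f(x_j)=f(z^\circ)$, and for large $j$ they are local minimisers too. By the Fritz John rule and Step~1, they yield solutions $(x_j,\nu_j/t_j)\to w^\circ$ of \eqref{eq:ge} at $s^\circ$, although $w^\circ$ is isolated. We can thus fix $r$ such that $z^\circ$ is the only minimiser of $f$ on $\Zcal\cap\cB(z^\circ,2r)\cap\{g(\cdot,s^\circ)=0\}$.

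\emph{Step 3.} Let $\hat z$ minimise $\Phi$ on $\Zcal\cap\cB(z^\circ,2r)$. It suffices to show that $\omega(\hat z)\to w^\circ$ along any sequence of data $(\rho,\bar\mu,s)$ for which the left-hand side of \eqref{eq:small} tends to $0$. Let $x$ be the primal part of $W((0,-\bar\mu/\rho),s)$. Then $x\in\Zcal$, $x\to z^\circ$ and $g(x,s)=-\bar\mu/\rho$. Eventually $\Phi(\hat z)\le\Phi(x)$, which after completing the square reads
\[
f(\hat z)+\frac\rho2\nm{g(\hat z,s)+\bar\mu/\rho}^2\le f(x).
\]
Every cluster point of $\hat z$ is therefore feasible at $s^\circ$ with cost at most $f(z^\circ)$, and so $\hat z\to z^\circ$. The ball constraint is eventually inactive, so \eqref{eq:fj} holds at $\hat z$ with $(t,\nu)=(1,\bar\mu+\rho g(\hat z,s))$. Step~1 now gives $\omega(\hat z)\to w^\circ$.
\end{proof}

\subsection{Convergence rate of the primal loop}
\begin{lem}[Linear rate]
\label{lem:rate}
For each $\rho>1/\tau$ there are $\delta,C>0$ and $\gamma\in(0,1)$ such that, if \eqref{eq:small} holds and $z^{(0)}\in\Zcal\cap\Bcal(\hat z,\delta)$, then
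\begin{equation}
\label{eq:rate}
\nm{z^{(l)}-\hat z}\le C\gamma^l\nm{z^{(0)}-\hat z}\qquad\text{for all } l\ge1.
\end{equation}
\end{lem}
\begin{proof}
For fixed $\rho$, condition \eqref{eq:small} bounds $\bar\mu$ and $s$. Hence $\ell$ and $b$ in Lemma~\ref{lem:sweep}, and all the constants below, can be chosen independently of $\bar\mu$ and $s$.

Let $z^+$ and $v$ be as in Lemma~\ref{lem:sweep}. By parts (b) and (c), $\nm{z^+-\hat z}\le(1+b)\nm{z-\hat z}$ and $\nm v\le b^2\nm{z-\hat z}$. In view of \eqref{eq:margin}, there is $r'>0$ such that $\nm{z-\hat z}<r'$ implies that $z^+\in\Bcal(\hat z,r)$ and that $(z^+,v)$ is admissible. In that case $\nm{z^+-\hat z}\le\lambda_B\nm v$ by \eqref{eq:eb1}. Since $v-\nabla\Phi(z^+)\in\Ncal_\Zcal(z^+)$, Taylor's formula at $z^+$ also gives
\[
0\le\Phi(z^+)-\Phi(\hat z)\le v^\top(z^+-\hat z)+\frac\ell2\nm{z^+-\hat z}^2\le\Big(\lambda_B+\frac\ell2\lambda_B^2\Big)\nm v^2.
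\]
Put $d_l:=\nm{z^{(l)}-z^{(l-1)}}$ and $\Delta_l:=\Phi(z^{(l)})-\Phi(\hat z)$. By these bounds and Lemma~\ref{lem:sweep}, there is $c\ge1$ such that, whenever $z^{(l-1)}\in\Bcal(\hat z,r')$,
\begin{equation}
\label{eq:four}
\nm{z^{(l)}-\hat z}\le c\,d_l,\qquad
0\le\Delta_l\le c\,d_l^2,\qquad
d_l^2\le c\,(\Delta_{l-1}-\Delta_l),\qquad
d_l\le c\,\nm{z^{(l-1)}-\hat z}.
\end{equation}
Set $\gamma:=c/\sqrt{1+c^2}$, $C:=c^3/\gamma^2$ and $\delta:=r'/C$, and suppose inductively that $z^{(0)},\ldots,z^{(l-1)}\in\Bcal(\hat z,r')$. The two middle relations in \eqref{eq:four} give $\Delta_j\le\gamma^2\Delta_{j-1}$ for $1\le j\le l$. If $l\ge2$, it follows that
\[
d_l^2\le c\,\Delta_{l-1}\le c\,\gamma^{2(l-2)}\Delta_1\le c^2\gamma^{2(l-2)}d_1^2.
\]
Thus $d_l\le c\gamma^{l-2}d_1$, which is also true for $l=1$. The first relation in \eqref{eq:four}, and the last one with $l=1$, now give \eqref{eq:rate}. In particular $z^{(l)}\in\Bcal(\hat z,r')$, which closes the induction.
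\end{proof}

\subsection{Contraction estimate}
Write $e_k:=\nm{\bar w_k-w_k^\ast}$ and $\sigma_k:=\nm{s_{k+1}-s_k}$. To match \cite{hj2014}, we keep all of its constants, including $\lambda_G:=(\max\{\lambda_F^2,1\}+\lambda_F)^{1/2}$. Only the inequality $\lambda_G\ge\max\{1,\lambda_F\}$ matters here.

\begin{theo}[Contraction]
\label{th:main}
Let Assumptions~\ref{ass:str}--\ref{ass:reg} hold at a time instant $k$. There are positive constants $\lambda_A$, $\lambda_B$, $\delta_A$, $r_A$, $r_B$, $q_B$, $\tilde\rho$, and for each $\rho>\tilde\rho$ there are $\delta,C>0$ and $\gamma\in(0,1)$, with the following property. If
\begin{equation}
\label{eq:hyp}
\sigma_k<\min\Big\{r_A,r_B,\frac{q_B\rho}{\lambda_A\lambda_F}\Big\},\qquad
e_k<q_B\rho,\qquad
\Big(1+\frac{\lambda_G\lambda_B}\rho\Big)e_k+\lambda_G\lambda_B\sigma_k<\delta,
\end{equation}
then \eqref{eq:ge} has exactly one solution $w_{k+1}^\ast\in\Bcal(w_k^\ast,\delta_A)$ at $s_{k+1}$, and for all $M\ge1$ the output \eqref{eq:algo} satisfies
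\begin{equation}
\label{eq:main}
e_{k+1}\le\beta_w(\rho,M)\,e_k+\beta_s(\rho,M)\,\sigma_k,
\end{equation}
where
\begin{align*}
\beta_w(\rho,M)&:=C(1+\rho\lambda_g)\Big(1+\frac{\lambda_B\lambda_G}\rho\Big)\gamma^M+\frac{\lambda_B\lambda_G}\rho,\\
\beta_s(\rho,M)&:=C(1+\rho\lambda_g)\lambda_B\lambda_G\,\gamma^M+\frac{\lambda_B\lambda_G\lambda_A\lambda_F}\rho.
\end{align*}
One choice of constants serves all pairs $(s_k,w_k^\ast)$ in any compact set of pairs satisfying Assumption~\ref{ass:reg}.
\end{theo}
\begin{proof}
Take $\lambda_A,\lambda_B,\delta,C,\gamma$ as above, and
\[
\delta_A:=\frac\varepsilon2,\qquad
q_B:=\frac\tau2,\qquad
r_A=r_B:=\min\Big\{\frac\tau2,\frac{\delta_A}{\lambda_A\lambda_F}\Big\},\qquad
\tilde\rho:=\frac{1+2(\nm{\mu^\circ}+\varepsilon)}\tau.
\]
We prove the estimate for any $(s_k,w_k^\ast)$ in $\Bcal(s^\circ,r_B)\times\Bcal(w^\circ,\varepsilon)$, which includes the reference pair itself. By Lemma~\ref{lem:rob}, $w_k^\ast=w^\ast(s_k)$, the only solution at $s_{k+1}$ in $\Bcal(w_k^\ast,\delta_A)$ is $w_{k+1}^\ast=w^\ast(s_{k+1})$, and
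\begin{equation}
\label{eq:E}
E:=\nm{\bar w_k-w_{k+1}^\ast}\le e_k+\lambda_A\lambda_F\sigma_k.
\end{equation}
As $\nm{\bar\mu_k}\le\nm{\mu^\circ}+\varepsilon+e_k<\tau\rho$, the data $(\rho,\bar\mu_k,s_{k+1})$ satisfy \eqref{eq:small}. Let $\hat z$ be given by Lemma~\ref{lem:loc}. By \eqref{eq:eb2}, $\nm{\omega(\hat z)-w_{k+1}^\ast}\le\lambda_BE/\rho$. Using $(1+\lambda_B/\rho)\lambda_A\le\lambda_B$, we deduce
\[
\nm{\bar z_k-\hat z}\le\Big(1+\frac{\lambda_B}\rho\Big)E\le\Big(1+\frac{\lambda_B}\rho\Big)e_k+\lambda_B\lambda_F\sigma_k<\delta.
\]
So Lemma~\ref{lem:rate} applies, and
\[
e_{k+1}\le\nm{\omega(z^{(M)})-\omega(\hat z)}+\nm{\omega(\hat z)-w_{k+1}^\ast}
\le C(1+\rho\lambda_g)\gamma^M\nm{\bar z_k-\hat z}+\frac{\lambda_B}\rho E.
\]
Inserting the bounds on $\nm{\bar z_k-\hat z}$ and $E$ gives \eqref{eq:main}.

For the last assertion, cover the compact set by finitely many products $\Bcal(s^\circ,r_B)\times\Bcal(w^\circ,\varepsilon)$. Take the largest $\lambda_A,\lambda_B,\tilde\rho,C,\gamma$ and the smallest $\delta_A,r_A,r_B,q_B,\delta$, and reduce $r_A$ so that $\lambda_A\lambda_Fr_A\le\delta_A$.
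\end{proof}

Theorem~1 of \cite{hj2014} has $M^{-\psi}$ in place of $\gamma^M$, where $\psi=(1-\hat\theta)/(2\hat\theta-1)$ and $\hat\theta\in(\frac12,1)$ bounds the \L ojasiewicz exponents. It follows for every such $\hat\theta$, on multiplying $C$ by the finite number $\sup_{M\ge1}M^\psi\gamma^M$.

\begin{rk}[The constants]
As in \cite{hj2014}, the radii and $C$ are shown to exist but are not computed. The radius $\delta$, which there comes from the KL assumption, is here produced by Lemma~\ref{lem:rate}. Independence of $k$ is postulated in \cite{hj2014}, and is here derived on compact sets. Our particular values of $\lambda_A$ and $\lambda_B$ are inessential. They enter the terms not multiplied by $C$ only through \eqref{eq:eb2} and \eqref{eq:E}, so any other valid constants in these two inequalities can be used, after adjusting $C$ and $\delta$.
\end{rk}

\begin{cor}[Bounded tracking error]
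Suppose that the constants of Theorem~\ref{th:main} are valid for all $k$, that $\rho>\tilde\rho$ and that $\beta_w<1$. Let $r_w,r_s>0$ satisfy \eqref{eq:hyp} in place of $e_k,\sigma_k$, as well as $\beta_sr_s\le(1-\beta_w)r_w$. If $e_0<r_w$ and $\sigma_k\le r_s$ for all $k$, then $e_k<r_w$ for all $k$.
\end{cor}
\begin{proof}
If $e_k<r_w$, then \eqref{eq:hyp} holds, and $e_{k+1}<\beta_wr_w+\beta_sr_s\le r_w$.
\end{proof}

\section{Scope of the estimate and examples}
\label{sec:scope}
This section is not needed for the proof. It explains why the hypotheses of \cite{hj2014} have to be read as above.

\subsection{Local minimality is necessary}
With either $\gamma^M$ or $M^{-\psi}$, the coefficient $\beta_w$ is bounded in $M$. This alone forces local minimality.

\begin{prop}
Let Assumptions~\ref{ass:str} and~\ref{ass:lip} hold, let $w_k^\ast$ be a strongly regular solution of \eqref{eq:ge} at $s_k=s_{k+1}$, and let $\rho\ge\lambda_B$. Suppose that, for some $\beta$, one has $\nm{\bar w_{k+1}-w_k^\ast}\le\beta e_k$ for all $M\ge1$ and all $\bar w_k\in\Zcal\times\Rset^m$ near $w_k^\ast$. Then $z_k^\ast$ is a local minimiser of \eqref{eq:nlp}.
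\end{prop}
\begin{proof}
Lemmas~\ref{lem:rob}--\ref{lem:eb} do not use minimality, so they apply with $w^\circ=w_k^\ast$. Take $\bar\mu_k=\mu^\circ$ and any feasible $\bar z_k$ close to $z^\circ$. Then $(z^\circ,0)$ is admissible. By Lemma~\ref{lem:sweep}(a) the steps tend to $0$, and by (b) so do the residuals $v^{(l)}$. By hypothesis all $\omega(z^{(l)})$ stay close to $w^\circ$, so $(z^{(l)},v^{(l)})$ is eventually admissible. Then \eqref{eq:eb1} gives $z^{(l)}\to z^\circ$. As sweeps do not increase $\Phi$, we obtain $f(\bar z_k)=\Phi(\bar z_k)\ge\Phi(z^\circ)=f(z^\circ)$.
\end{proof}

In both examples below the blocks are scalar, $\alpha_i=1$ and the parameter is constant. Strong regularity holds because $z^\ast$ is interior to $\Zcal$ and $\nabla F(w^\ast)$ is invertible.

\begin{ex}
Let $f=z_1z_2$, $g=z_3$, $\Zcal=[-1,1]^3$ and $w^\ast=0$. Start from $\bar z_k=(t,-t,0)$ and $\bar\mu_k=0$, with $t\in(0,1)$. The sweeps are $z_1^+=\min\{1,z_1-z_2\}$, $z_2^+=\max\{-1,z_2-z_1^+\}$ and $z_3^+=0$, and they reach $(1,-1,0)$ after finitely many steps. Thus $e_{k+1}=\sqrt2$ for large $M$, while $e_k=\sqrt2\,t$ is arbitrarily small. The data are polynomial, so semi-algebraicity does not rescue the estimate.
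\end{ex}

\begin{rk}
Lemma~\ref{lem:rate} uses minimality of the critical point $\hat z$ only to ensure that $\Delta_l\ge0$, and this is automatic for a run that converges to $\hat z$. So even at a saddle point, the proof covers the runs that converge to a critical point satisfying \eqref{eq:margin}. This is the situation taken for granted in \cite{hj2014}.
\end{rk}

\subsection{The radius $\delta$ depends on the penalty}
\begin{ex}
Let $f=\frac12z_1^2-z_2$, $g=(1+z_1)z_2$ and $\Zcal=[-2,2]^2$. Then $z^\ast=0$ is a local minimiser, with $\mu^\ast=1$. For $\bar\mu_k=1$,
\[
\Phi(z)=\tfrac12z_1^2+z_1z_2+\tfrac\rho2(1+z_1)^2z_2^2\ \ge\ -\tfrac12\nm z^2.
\]
From $\bar z_k=(0,t)$, with $t\in(0,1)$ fixed, one sweep gives
\[
1+z_1^+=\frac{2-t}{2+\rho t^2},\qquad z_2^+=\frac{t-z_1^+}{1+\rho(1+z_1^+)^2}.
\]
Hence $\Phi(z^+)\to-\frac12-t$ as $\rho\to\infty$. For large $\rho$, descent then forces $\nm{z^{(M)}}>1$ for all $M\ge1$, whereas \eqref{eq:main} would give $\limsup_{M\to\infty}e_{k+1}\le\lambda_B\lambda_Gt/\rho$. As $t$ is arbitrary, no $\delta$ serves all large $\rho$.
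\end{ex}

\begin{rk}
For fixed $\rho$, on the other hand, $\delta$ need only be small in order to keep the run in the basin of $\hat z$. With a larger $C$, the bound \eqref{eq:rate} holds on any compact set of triples $(z^{(0)},\bar\mu,s)$ that satisfy \eqref{eq:small} and whose runs converge to $\hat z$. Indeed, the sweep is continuous in the triple, and so is $\hat z$, by \eqref{eq:W}, \eqref{eq:key} and the absorption used in Lemma~\ref{lem:eb}. All these runs therefore enter $\Bcal(\hat z,\delta)$ within a bounded number of sweeps, and each sweep multiplies the distance to $\hat z$ by at most $1+b$.
\end{rk}

\section{Conclusion}
The contraction estimate of Hours and Jones has been derived from a single Lipschitz property of the KKT system, applied to both the dual update and the primal loop. The proof needs no semi-algebraic geometry and yields a geometric rate in the number of sweeps. Among strongly regular KKT points, the estimate holds exactly at the local minimisers.

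\begin{thebibliography}{99}

\bibitem{att2009}
H.~Attouch and J.~Bolte.
On the convergence of the proximal algorithm for nonsmooth functions involving analytic features.
\emph{Mathematical Programming}, 116:5--16, 2009.

\bibitem{att2010}
H.~Attouch, J.~Bolte, P.~Redont, and A.~Soubeyran.
Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--\L ojasiewicz inequality.
\emph{Mathematics of Operations Research}, 35:438--457, 2010.

\bibitem{bert1982}
D.P. Bertsekas.
\emph{Constrained Optimization and Lagrange Multiplier Methods}.
Academic Press, 1982.

\bibitem{bolte2007}
J.~Bolte, A.~Daniilidis, and A.~Lewis.
The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems.
\emph{SIAM Journal on Optimization}, 17:1205--1223, 2007.

\bibitem{chao2026}
Y.~Chao, M.~Ciebielski, J.~Etesami, and M.~Khadiv.
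Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem.
arXiv:2603.11919, 2026.

\bibitem{clarke1983}
F.H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.

\bibitem{diehl2005}
M.~Diehl, H.G. Bock, and J.P. Schl\"oder.
A real-time iteration scheme for nonlinear optimization in optimal feedback control.
\emph{SIAM Journal on Control and Optimization}, 43:1714--1736, 2005.

\bibitem{fern2012}
D.~Fern\'andez and M.V. Solodov.
Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition.
\emph{SIAM Journal on Optimization}, 22:384--407, 2012.

\bibitem{hj2014}
J.-H. Hours and C.N. Jones.
A parametric multi-convex splitting technique with application to real-time NMPC.
arXiv:1407.5427, 2014.

\bibitem{hj2016}
J.-H. Hours and C.N. Jones.
A parametric nonconvex decomposition algorithm for real-time and distributed NMPC.
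\emph{IEEE Transactions on Automatic Control}, 61:287--302, 2016. arXiv:1408.5120.

\bibitem{kanz2018}
C.~Kanzow and D.~Steck.
On error bounds and multiplier methods for variational problems in Banach spaces.
\emph{SIAM Journal on Control and Optimization}, 56:1716--1738, 2018. arXiv:1807.04034.

\bibitem{li2018}
G.~Li and T.K. Pong.
Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods.
\emph{Foundations of Computational Mathematics}, 18:1199--1232, 2018.

\bibitem{luo1993}
Z.-Q. Luo and P.~Tseng.
Error bounds and convergence analysis of feasible descent methods: a general approach.
\emph{Annals of Operations Research}, 46:157--178, 1993.

\bibitem{robin1980}
S.M. Robinson.
Strongly regular generalized equations.
\emph{Mathematics of Operations Research}, 5:43--62, 1980.

\bibitem{xu2013}
Y.~Xu and W.~Yin.
A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion.
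\emph{SIAM Journal on Imaging Sciences}, 6:1758--1789, 2013.

\bibitem{zan2019}
A.~Zanelli, Q.~Tran-Dinh, and M.~Diehl.
Contraction estimates for abstract real-time algorithms for NMPC.
In \emph{Proceedings of the IEEE Conference on Decision and Control}, 2019.

\bibitem{zav2010}
V.M. Zavala and M.~Anitescu.
Real-time nonlinear optimization as a generalized equation.
\emph{SIAM Journal on Control and Optimization}, 48:5444--5467, 2010.

\end{thebibliography}
\end{document}
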